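# On the Learnability of $k$-Term DNF by Short Hypotheses of Any Form

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We ask how short a hypothesis a polynomial time algorithm can find when it learns a DNF formula with a fixed number of terms. The hypothesis may be a formula, a circuit or a program. Our aim is to determine how much of the known hardness of this problem remains when every restriction on the form of the hypothesis is removed.

We work in the distribution-free model of [22]. Kearns, Li, Pitt and Valiant [17, Theorem 9] proved that for $k\ge2$, $k$-term DNF is not learnable by $k$-term DNF unless RP = NP (see also [20]). For two-term targets this has been extended to hypotheses with any constant number of terms [1], to weak learning [18], and to functions of a constant number of halfspaces [11]. All these results restrict the form of the hypothesis, and a change of form escapes them. A $k$-term DNF with $s$ literals over $n$ variables can be learned, to any constant accuracy, by a $k$CNF that is written in $O(s^k\log n)$ bits [13,22]. The target itself takes only $O(s\log n)$ bits, and none of these results shows that this loss is necessary.

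Hardness for hypotheses of arbitrary form is known from average-case assumptions when the number of terms is large [7,8]. There are obstacles to obtaining it from worst-case assumptions if the hypothesis may have any polynomial length [2]. The closest worst-case result is that of Hirahara [14]. He showed that the length of the shortest program consistent with given examples is NP-hard to approximate within a factor $n^{1/(\log\log n)^{O(1)}}$. That factor is subpolynomial in the length of the target, and the targets are not DNF formulae with a constant number of terms.

Our main result is that, under the randomized exponential time hypothesis, **two-term DNF is not learnable by hypotheses of $s^{2-\epsilon}(\log n)^{O(1)}$ bits, in any representation**. The exponent 2 is optimal. For $k$ terms we obtain the exponent $\lfloor\log_2k\rfloor+1$, so no polynomial time learner for DNF has hypotheses of length polynomial in $s$ and $\log n$. These bounds hold for weak learning, and for monotone targets in which each variable occurs once. For $k\ge3$ a gap remains between our exponent and $k$.

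The proof has two parts. In section 3 we turn a system of constraints into examples, in such a way that a short hypothesis with a large advantage yields a small set of labels that accounts for many constraints. In section 4 we construct systems that are hard to satisfy even when each variable may take polynomially many labels. This construction does not use the PCP theorem.

Section 5 contains the negative results. Besides the main theorem, it shows that the assumption RP $\ne$ NP alone excludes hypotheses of $s(\log n)^{O(1)}$ bits for two-term DNF. In the last section we recall the matching algorithm.

## 2 Definitions

Logarithms are to base 2, and $[d]=\{1,\ldots,d\}$. A *$k$-term DNF* is a disjunction of at most $k$ monomials, and its *size* is its number of literals. It is a *μDNF* if no variable occurs twice.

A learner for a formula $f$ draws examples from unknown distributions $D^+$ on $f^{-1}(1)$ and $D^-$ on $f^{-1}(0)$. The *advantage* of a boolean function $h$ is
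$$\Pr_{D^+}(h=1)-\Pr_{D^-}(h=1).$$
A *representation* is any polynomial time algorithm that, given a binary string $w$ and a vector $y\in\{0,1\}^n$, computes a bit $h_w(y)$.

**Definition 1** *A class $A$ of formulae is* learnable with length $t$ and advantage $\gamma$ *if there are a representation and a randomized polynomial time algorithm with the following property. For every $f\in A$ of size $s$ over $n$ variables, and all $D^+,D^-$, the algorithm, given $n$, $s$ and examples, outputs with probability at least $2/3$ a string $w$ of length at most $t(n,s)$ such that $h_w$ has advantage at least $\gamma(n,s)$.*

Only the length of $w$ is charged, and its evaluation may take time polynomial in $n$. A learner in the sense of [17], run with error parameter $1/4$, has advantage at least $1/2$.

We use the following assumption. By the sparsification lemma [15], it follows from the randomized exponential time hypothesis.

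**Hypothesis E.** There is no $\delta>0$ for which satisfiability of 3CNF formulae with $m$ clauses can be decided with bounded error in time $2^{O(m^{1-\delta})}$.

Our reductions pass through an intermediate problem.

**Definition 2** *A* $q$-system *consists of $N$* sites, *disjoint finite sets $\Sigma_u$ of* labels *for the sites $u$, and a distribution on* tests. *A test names sites $u_1,\ldots,u_q$ and, for all $i\neq j$, a map $\pi_{ij}$ defined on $\Sigma_{u_i}$. The system is* satisfiable *if there are labels $\sigma_u\in\Sigma_u$ such that $\pi_{ij}(\sigma_{u_i})=\pi_{ji}(\sigma_{u_j})$ for every test and all $i\ne j$.*

*A set $\Lambda$ of labels* breaks *a test if there are sets $\Lambda_i\subseteq\Lambda\cap\Sigma_{u_i}$ of odd size such that, for all $i<j$, every value occurs an even number of times in the combined list*
$$(\pi_{ij}(a))_{a\in\Lambda_i},\quad(\pi_{ji}(a))_{a\in\Lambda_j}.$$
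*We write $\mathrm{br}(t)$ for the maximum, over sets $\Lambda$ of at most $t$ labels, of the probability that $\Lambda$ breaks a random test.*

Thus $\mathrm{br}(N)=1$ for a satisfiable system. The *size* of a system counts its sites, its labels, and the time needed to draw a test and evaluate its maps.

We need one inequality for relative entropy. It follows by applying the data processing inequality to the indicator of the event.

**Fact 1.** For distributions $P,P'$ and an event $E$, we have $P(E)\log\frac1{P'(E)}\le \mathrm{KL}(P\|P')+1$.

## 3 A Hiding Argument

The plan of combining secret sharing with a random key too long to be memorized is due to Hirahara [14]. Here the secret must be recoverable by a DNF with few terms. We therefore form the shares by hashing projected labels, in the spirit of [18], and let the key determine which variables are relevant. The conditioning step in Claim 2 is a standard one from [6,12].

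**Theorem 1** *Fix $q\ge2$. Given a $q$-system with $N$ sites, one can choose in polynomial time a number $n$ and a random key $r$, and then sample from distributions $D_r^+,D_r^-$ on $\{0,1\}^n$, such that the following hold.*

*(a) If the system is satisfiable, then for every $r$ these are distributions on the positive and negative examples of a monotone $2^{q-1}$-term μDNF of size $q2^{q-1}N$.*

*(b) For every representation and every integer $t\ge1$, with probability at least $0.99$ over $r$, all $h_w$ with $|w|\le t$ have advantage at most $\mathrm{br}(t)+N^{-q}$.*

**Proof:** We may assume that there is at least one label. An example is generated in three steps.

*Step 1.* Draw a test. Draw independent uniform bits $c_1,\ldots,c_q$, and an independent uniform bit $g_{ij}(\xi)=g_{ji}(\xi)$ for each $i<j$ and each value $\xi$ of $\pi_{ij}$ or $\pi_{ji}$. Working modulo 2, put $b=c_1+\cdots+c_q$, and give each $a\in\Sigma_{u_i}$ the *share*
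$$S_i(a)=c_i+\sum_{j\ne i}g_{ij}(\pi_{ij}(a)).$$

*Step 2.* There is a bit $z_v$ for each triple $v=(\tau,i,a)$, where $\tau\in\{0,1\}^q$ has odd weight, $i\in[q]$, and $a$ is any label. Set $z_v=0$ if $a\in\Sigma_{u_i}$ and $S_i(a)\ne\tau_i$. Otherwise set $z_v=1$. Let $K$ be the number of triples.

*Step 3.* Let $\lambda=(400KN^{2q})^2$ and $n=K\lambda$. Each triple $v$ has a block of variables $y_{v,1},\ldots,y_{v,\lambda}$. The key $r$ is uniform in $[\lambda]^K$, and is the same for all examples. Set the *selected* variable $y_{v,r_v}$ to $z_v$. Set all other variables to independent uniform bits.

Let $D_r^+$ and $D_r^-$ be the distributions of $y$ given $b=1$ and $b=0$ respectively.

To prove (a), let $\sigma$ satisfy the system, and consider
$$\bigvee_\tau\ \bigwedge_{i\in[q]}\ \bigwedge_u z_{\tau,i,\sigma_u}.$$
The term for $\tau$ is true exactly when $S_i(\sigma_{u_i})=\tau_i$ for all $i$. These $q$ shares add up to $b$, since the bits $g_{ij}$ cancel in pairs. So the formula has value $b$. Replacing each $z_v$ by $y_{v,r_v}$ gives the required μDNF.

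Part (b) follows from two claims.

**Claim 1.** If $I$ is a set of at most $t$ triples, the distributions of $z_I$ given $b=0$ and given $b=1$ are within statistical distance $\mathrm{br}(t)$.

*Proof.* Let $\Lambda$ be the set of labels occurring in $I$. The test is independent of $b$, and given the test, $z_I$ is determined by the shares of labels in $\Lambda$. These shares and $b$ are linear forms in independent uniform bits. Hence the shares are independent of $b$ unless
$$b=\sum_i\sum_{a\in\Lambda_i}S_i(a)$$
identically, for some sets $\Lambda_i\subseteq\Lambda\cap\Sigma_{u_i}$. Comparing the coefficients of $c_i$ and of $g_{ij}(\xi)$ shows that in this case $\Lambda$ breaks the test. □

**Claim 2.** A fixed function $h$ has advantage more than $\mathrm{br}(t)+N^{-q}$ for at most a fraction $\lambda^{-t/2}$ of the keys.

*Proof.* Suppose not, and let $r$ be uniform among these keys. Choose a maximal set $I$ of triples for which some value $r^0$ satisfies $\Pr(r_I=r^0)\ge\lambda^{-|I|/2}$. The empty set qualifies, so $I$ exists. Since $\Pr(r_I=r^0)<\lambda^{t/2-|I|}$, we have $|I|<t$.

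Condition on $r_I=r^0$. By maximality, for each $J$ disjoint from $I$, every value of $r_J$ now has probability at most $\lambda^{-|J|/2}$.

Fix $z$, and consider the blocks outside $I$. Their density with respect to the uniform distribution is
$$\psi(y)=\mathrm E_r\prod_{v\notin I}\big(2\cdot\mathbf 1[y_{v,r_v}=z_v]\big).$$
If $y$ is uniform and $r'$ is an independent copy of $r$, then
$$\mathrm E_y\psi^2=\mathrm E_{r,r'}\,2^{|\{v\notin I\,:\,r_v=r'_v\}|}=\sum_{J\cap I=\emptyset}\Pr(r_J=r'_J)\le(1+\lambda^{-1/2})^K\le1+N^{-2q}.$$
By Cauchy–Schwarz, these blocks are within statistical distance $N^{-q}/2$ of uniform. Given $z$, they are independent of the blocks in $I$.

Replacing them by uniform bits therefore changes the average advantage of $h$ by at most $N^{-q}$. After the replacement, $y$ is a randomized function of $z_I$, and the advantage is at most $\mathrm{br}(t)$ by Claim 1. But every key in the average gave advantage more than $\mathrm{br}(t)+N^{-q}$, a contradiction. □

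There are fewer than $2^{t+1}$ strings of length at most $t$, and $2^{t+1}\lambda^{-t/2}\le0.01$. This proves (b). □

**Corollary 2** *Suppose that monotone $2^{q-1}$-term μDNF is learnable with length $t$ and advantage $\gamma$. Then satisfiable $q$-systems can be distinguished, with bounded error and in polynomial time, from those with $\mathrm{br}(t)+N^{-q}\le\gamma/2$. Here $t$ and $\gamma$ are evaluated at the $n$ of Theorem 1 and at $s=q2^{q-1}N$.*

**Proof:** Choose $r$ and run the learner on $D_r^+,D_r^-$. Reject if it exceeds its time bound or its length bound. Otherwise estimate the advantage of its output to within $\gamma/5$ from $O(\gamma^{-2})$ fresh examples. Accept if the estimate is at least $3\gamma/4$. □

## 4 An Agreement Argument

We now construct systems in which breaking a constant fraction of the tests takes $N$ labels if a given formula is satisfiable, and nearly $N^q$ labels if it is not.

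For $q=2$ and one label per site, Dinur and Manurangsi [9] obtained a gap of $N^{1-o(1)}$ in the fraction of satisfied constraints. Choosing labels at random from $\Lambda$ extends such a gap only to $|\Lambda|$ about $N^{3/2}$. Satisfaction by a constant number of labels per site was studied in [4].

From [9,21] we take the idea that labels joined by many paths must agree. The interpolation and divisibility arguments are standard [3,5]. To handle large sets of labels we follow a random walk until its entropy has almost stopped growing, a device familiar from random walks on groups [16].

**Theorem 3** *Fix $q\ge2$ and $0<\epsilon<1$. There is a constant $M$ such that, from a 3CNF formula $\varphi$ with $m$ clauses, one can construct in randomized time $2^{O(m^{1-1/(2M)})}$ a $q$-system of at most that size, with $N=2^{\Theta(m^{1/(2M)})}$ sites, for which the following hold.*

*(a) If $\varphi$ is satisfiable, so is the system.*

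*(b) If $\varphi$ is unsatisfiable, then with probability $1-o(1)$ we have $\mathrm{br}(t)\le tN^{q\epsilon-q}$ for all $t\le N^q$.*

**Proof:** We assume that $m$ is large. At a constant factor cost in $m$, we also assume that each variable occurs at most three times. Put
$$J=\lceil200q/\epsilon\rceil,\quad M=2^J+1,\quad d=\lceil m^{1/M}\rceil,\quad D=3d,$$
$$R=2D^M,\quad N=2^{\lceil\sqrt d\rceil},\quad\Delta=N^\epsilon.$$
Note that $R=O(m)=N^{o(1)}$. Let $F$ be a prime field with $N^{2M+1}\le|F|\le2N^{2M+1}$. A polynomial has *low degree* if its degree in each variable is less than $D$.

**The equations.** Divide the variables of $\varphi$ evenly into $d$ groups. The *type* of a clause is the sequence of groups of its variables, so there are $O(d^3)$ types. Deal the clauses of each type evenly into $d$ classes. The variables of any one group then have $O(m/d^2+d^3)=O(d^{M-2})$ occurrences in any one class.

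Hence, for a constant $\kappa$, we can give each occurrence its own entry in a table $W:[d]^M\to F^\kappa$. We do so with the first coordinate equal to the group of the variable, and the second equal to the class of the clause.

For a function $G$ with values in $F^\kappa$, let $\langle G\rangle_{i,\alpha}$ list its values at the points whose $i$th coordinate is $\alpha$ and whose other coordinates lie in $[d]$. This is a vector of length $\kappa d^{M-1}$.

For $j\in[d]$, write equations in $\langle W\rangle_{1,j}$ stating that the first occurrence of each variable in group $j$ is 0 or 1, and that its other occurrences equal the first. Write equations in $\langle W\rangle_{2,j}$ stating that each clause in class $j$ is satisfied. All these have degree at most 3. Pad each family to exactly $\kappa d^{M-1}$ equations, and denote it by $\Phi_{i,j}=0$. Then $\varphi$ is satisfiable if and only if some table has $\Phi_{i,j}(\langle W\rangle_{i,j})=0$ for $i=1,2$ and all $j\in[d]$.

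Let $\Phi_i(\alpha,\cdot)$ be the interpolant of degree less than $d$ in $\alpha$ with $\Phi_i(j,\cdot)=\Phi_{i,j}$. Let $Z(\alpha)=\prod_{j\in[d]}(\alpha-j)$. For a triple $(W,Q_1,Q_2)$ of functions with values in $F^\kappa$, consider the conditions
$$\Phi_i(\alpha,\langle W\rangle_{i,\alpha})=Z(\alpha)\langle Q_i\rangle_{i,\alpha},\qquad i=1,2.\tag{1}$$

**The system.** Give each of $N$ sites $u$ an independent uniform $\alpha_u\in F$. Let $X_u\subseteq F^M$ be the union of the $M$ hyperplanes $x_i=\alpha_u$. For a set $C$ of sites, let $X_C=\bigcap_{u\in C}X_u$.

A label of $u$ is a function $(W,Q_1,Q_2):X_u\to F^{3\kappa}$ that is a low degree polynomial on each of the $M$ hyperplanes and satisfies (1) at $\alpha=\alpha_u$. Each site has at most
$$|F|^{3\kappa MD^{M-1}}=2^{O(d^{M-1/2})}$$
labels, and they can be enumerated within the stated time.

A test is a uniform sequence of $q$ distinct sites, with $\pi_{ij}$ the restriction to $X_{u_i}\cap X_{u_j}$. Two labels are *consistent* if they agree wherever both are defined. In particular, consistent labels of the same site are equal.

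**Completeness.** Suppose that $\varphi$ is satisfiable. Extend a satisfying table to a polynomial $W$ of degree less than $d$ in each variable. The left side of (1) has degree less than $4d$ in $\alpha$ and vanishes on $[d]$. Divide it by $Z$, and interpolate in the other coordinates, to obtain a low degree $Q_i$. Now (1) holds for every $\alpha$, so the restrictions of $(W,Q_1,Q_2)$ to the sets $X_u$ satisfy the system. This proves (a).

**Soundness.** We prove (b) through four claims.

**Claim 1.** With probability $1-o(1)$, the $\alpha_u$ are distinct, and the following holds. Whenever $RM$ distinct sites are arranged in $R$ tuples of length $M$, no nonzero low degree polynomial vanishes at all $R$ corresponding points of $F^M$.

*Proof.* Distinctness fails with probability at most $N^2/|F|$. Fix the tuples and reveal their points one at a time. Consider the space of low degree polynomials vanishing at the points revealed so far. Its dimension starts at $R/2$. While it is nonzero, the next point fails to reduce the dimension with probability at most $MD/|F|$, by the Schwartz–Zippel lemma.

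A nonzero polynomial survives only if this happens at least $R/2$ times. The total probability over all choices of tuples is at most
$$N^{MR}\,2^R\,(MD/|F|)^{R/2}\le(4MD/N)^{R/2}=o(1).\qquad\square$$

From now on we assume the conclusion of Claim 1.

**Claim 2.** If there are $10d$ pairwise consistent labels at distinct sites, then $\varphi$ is satisfiable.

*Proof.* Interpolate in $x_1$ to obtain a low degree polynomial $P$ that agrees with the first $D$ of these labels on their hyperplanes $x_1=\alpha_u$.

Let $a$ be any of the $10d$ labels, with site $u$. By consistency, $P$ and $a$ agree on the hyperplane $x_2=\alpha_u$ for $D$ values of $x_1$. Hence they agree on all of that hyperplane. Exchanging the two coordinates, we conclude that they also agree on $x_1=\alpha_u$.

Thus $P$ satisfies (1) at $10d$ values of $\alpha$. Both sides have degree less than $10d$ in $\alpha$, so (1) is an identity. Taking $\alpha\in[d]$ gives a satisfying table. □

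**Claim 3.** Let $a,a'$ be inconsistent labels with sites $u,u'$, possibly equal. There is a set $B(a,a')=B(a',a)$ of at most $RM$ sites, containing neither $u$ nor $u'$, that meets every set $C\supseteq\{u,u'\}$ of at most $M$ sites for which $a=a'$ on $X_C$.

*Proof.* Let $E=\{u,u'\}$. Since the labels are inconsistent, $C\setminus E$ is nonempty for each such $C$. Take a maximal family of such sets that are pairwise disjoint outside $E$, and let $B(a,a')$ be their union with $E$ removed. It suffices to show that the family has fewer than $R$ members.

The set $X_E$ is a union of affine subspaces, each obtained by assigning the values $\alpha_w$, $w\in E$, to $|E|$ coordinates. On one of them, some component of $a-a'$ is a nonzero low degree polynomial $p$ in the remaining $M-|E|$ coordinates.

Suppose that the family contains $C_1,\ldots,C_R$. List each $C_j\setminus E$, and extend the lists by unused sites to disjoint tuples of length $M$. Substituting the first $M-|E|$ values of the $j$th tuple gives a point of $X_{C_j}$, where $p$ vanishes. Regarding $p$ as a polynomial in $M$ variables, we contradict Claim 1. □

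A *port* is a pair of distinct sites $\{u,w\}$ together with a function on $X_u\cap X_w$. It *contains* the labels of $u$ and of $w$ that restrict to this function. A label of $u$ lies in exactly one port for each $w\ne u$, and we call $w$ the *direction* of that port from the label.

Two distinct labels lie together in at most $RM$ ports. Indeed, if their sites differ there is at most one such port. If their sites coincide, Claim 3 places the direction of each such port in $B(a,a')$.

Given a set $\Lambda$ of labels, call a port *shared* if it contains at least two members of $\Lambda$. The next claim is the main step.

**Claim 4.** Suppose that $0<|\Lambda|\le N^q$ and that every label in $\Lambda$ lies in at least $\Delta$ shared ports. Then $\varphi$ is satisfiable.

*Proof.* Define a random walk $a_0,a_1,\ldots$ on $\Lambda$. Choose $a_0$ with probability proportional to its number of shared ports. At each step, choose uniformly a shared port containing the current label, and move to a uniformly chosen other member of $\Lambda$ in that port. The probability of starting at $a$ and moving to $a'$ through a given port is symmetric in $a$ and $a'$. So the walk, with its ports, is stationary and reversible.

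The walk *touches* the two sites of each port it uses. Fix a starting label and a set $B$ of sites not containing its site. At the first step that touches $B$, the direction chosen must lie in $B$. Therefore
$$\Pr(\text{the first }\ell\text{ steps touch }B)\le\ell|B|/\Delta.\tag{2}$$

Let $H_j$ be the conditional entropy of $a_j$ given $a_0$, so that $0\le H_j\le q\log N$. By telescoping, some $\ell\in\{1,2,4,\ldots,2^{J-1}\}$ satisfies
$$H_{2\ell}-H_\ell\le\frac{q\log N}{J}\le\frac{\epsilon\log N}{200}.$$
Let $\omega$ record the labels and ports of the first $\ell$ steps. By the Markov property and stationarity, the entropy of $a_{2\ell}$ given $a_0$ and $\omega$ is $H_\ell$. Hence the conditional mutual information satisfies
$$I(\omega;a_{2\ell}\mid a_0)=H_{2\ell}-H_\ell\le\frac{\epsilon\log N}{200}.\tag{3}$$

Put $B(a,a')=\emptyset$ for consistent pairs. Let $\mathcal E$ be the event that the first $\ell$ steps touch $B(a_0,a_{2\ell})$. If $\omega$ and $a_{2\ell}$ were drawn independently given $a_0$, then by (2) this event would have probability at most $\ell RM/\Delta\le N^{-\epsilon/2}$. The relative entropy of the true distribution with respect to that one is the quantity in (3). Fact 1 now gives
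$$\Pr(\mathcal E)\le0.01+o(1).$$

Let $C$ be the set of sites touched in all $2\ell$ steps. Each step adds at most one site, so $|C|\le2\ell+1\le M$. Consecutive labels agree on $X_C$, and thus so do $a_0$ and $a_{2\ell}$. If these two labels are inconsistent, then $C$ meets $B(a_0,a_{2\ell})$ by Claim 3. In that case $\mathcal E$ occurs for the walk or for its reversal. So they are inconsistent with probability at most $0.02+o(1)$.

Every transition probability is at most $RM/\Delta$, so $\Pr(a_{2\ell}=a_0)=o(1)$. It follows that with probability at least $0.97$ the labels $a_0$ and $a_{2\ell}$ are consistent and belong to different sites.

Fix a value of $a_\ell$ for which this probability is still at least $0.97$. By reversibility, $a_0$ and $a_{2\ell}$ are now independent samples from the distribution $\nu$ of the endpoint of an $\ell$-step walk from $a_\ell$. The site of $a_\ell$ has mass at most $\sqrt{0.03}<0.18$ under $\nu$. Together with (2), this shows that
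$$\text{any }RM\text{ sites have total mass less than }1/3.\tag{4}$$

Call a label *good* if it is consistent with a sample from $\nu$ with probability at least $2/3$. By Markov's inequality the good labels have mass at least $0.9$. By (4), they occupy more than $RM\ge10d$ sites.

Suppose that two good labels $a,a'$, with sites $u,u'$, were inconsistent. The labels consistent with both have mass at least $1/3$. By (4), one of them has a site $w\notin B(a,a')$. Then $a=a'$ on $X_{\{u,u',w\}}$, contrary to Claim 3. So the good labels are pairwise consistent, and Claim 2 applies. □

To finish, let $\varphi$ be unsatisfiable and let $|\Lambda|\le t\le N^q$. Suppose that $\Lambda$ breaks more than $tq\Delta^{q-1}$ tests. For each of them fix sets $\Lambda_1,\ldots,\Lambda_q$ as in Definition 2, and say that the test *uses* the labels in these sets.

Repeatedly delete a label used by at most $q\Delta^{q-1}$ remaining tests, and delete those tests with it. Some tests survive, and they use only surviving labels. Each surviving label is used by more than $q\Delta^{q-1}$ of them. These tests must together name at least $\Delta$ sites besides the site of the label. By the evenness condition of Definition 2, the label shares a port with another surviving label in each of these directions. This contradicts Claim 4.

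There are $(1-o(1))N^q$ tests in all. Hence $\mathrm{br}(t)\le(1+o(1))\,tq\Delta^{q-1}N^{-q}\le tN^{q\epsilon-q}$. □

## 5 Negative Results

We can now prove the main theorem.

**Theorem 4** *Assume Hypothesis E. Let $k\ge2$, and let $\rho,\theta,c$ be positive constants with*
$$\rho+\theta<\lfloor\log k\rfloor+1.$$
*Then monotone $k$-term μDNF is not learnable with length $s^\rho(\log n)^c$ and advantage $s^{-\theta}$.*

**Proof:** Let $q=\lfloor\log k\rfloor+1$, so that $2^{q-1}\le k$. Choose $\epsilon>0$ with $\rho+\theta+q\epsilon<q$. Apply Theorem 3 to a formula $\varphi$ with $m$ clauses.

In Theorem 1 we then have $s=\Theta(N)$ and $\log n=O(m)=N^{o(1)}$. So the permitted length $t$ is at most $N^{\rho+o(1)}$. If $\varphi$ is unsatisfiable, then with probability $1-o(1)$,
$$\mathrm{br}(t)+N^{-q}\le N^{\rho+q\epsilon-q+o(1)}\le s^{-\theta}/2.$$
By Corollary 2, a learner would decide satisfiability in time $2^{O(m^{1-1/(2M)})}$. □

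**Corollary 5** *Assume Hypothesis E. For every polynomial $p$ there is a constant $k$ such that $k$-term DNF is not learnable with length $p(s,\log n)$ and constant advantage.*

The bounds in [17] count the terms of the hypothesis rather than its bits, and a single term may contain far more than $s^2$ literals. The next result shows that our lower bound covers such hypotheses as well. In particular it covers DNF with up to $s^{1-\delta}$ terms.

**Corollary 6** *Assume Hypothesis E, and fix $0<\delta<1$ and $c>0$. No polynomial time algorithm learns monotone 2-term μDNF with constant advantage by hypotheses*
$$h_w(y,T_1(y),\ldots,T_j(y)),$$
*where $|w|\le s^{2-\delta}(\log n)^c$, $j\le s^{1-\delta}$, and the $T_i$ are monomials of any length chosen by the learner.*

**Proof:** Use Theorems 3 and 1 with $q=2$ and $\epsilon=\delta/8$. As in Corollary 2, it suffices to show that if $\varphi$ is unsatisfiable, then with probability $0.99-o(1)$ all such hypotheses have advantage $o(1)$.

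Fix a key and a monomial $T$, which we may assume has no complementary literals. Let $L=\lceil\log N\rceil$. We shorten $T$ as follows.

- If more than $L$ literals are on unselected variables, keep only $L$ of them.
- For each $i\in\{1,2\}$ and site $u$, consider the literals on the selected variables of triples $(\tau,i,a)$ with $a\in\Sigma_u$. If they involve more than $L$ labels, keep only those belonging to $L$ of the labels. Include a label with a negated literal if there is one.

The shortened monomial has $O(N\log N)$ literals. We compare it with $T$ under either $D_r^+$ or $D_r^-$.

If unselected literals were deleted, the remaining ones are all true with probability $2^{-L}$. A deletion for $(i,u)$ has no effect when $u\ne u_i$, since all the variables concerned are then 1. When $u=u_i$, the other site of the test is uniform among the remaining sites. By Claim 3 of Theorem 3, the $L$ retained labels have distinct restrictions except with probability $L^2RM/(N-1)$. If their restrictions are distinct, their shares are independent uniform bits, and their literals are all true with probability at most $2^{-L}$.

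So the two monomials differ with probability at most $N^{-1+o(1)}$. Shortening all $j$ monomials therefore changes the advantage by $o(1)$. The resulting hypothesis can be written out, in one fixed representation, in $N^{2-\delta+o(1)}$ bits. By Theorems 1(b) and 3(b), with probability $0.99-o(1)$ every hypothesis of that length has advantage $o(1)$. □

A smaller gap follows from the assumption used in [17].

**Theorem 7** *Assume RP $\ne$ NP. For every constant $c>0$, monotone 2-term μDNF is not learnable with length $s(\log n)^c$ and advantage $(\log n)^{-c}$.*

**Proof:** A label cover instance is a bipartite multigraph with a map $\pi_e:\Sigma\to\Gamma$ on each edge $e$. Its *value* is the largest fraction of edges $e=(u,x)$ with $\pi_e(\sigma_u)=\sigma_x$, over all labellings $\sigma$. For every constant $C$, it is NP-hard to distinguish instances of size $m$ and value 1 from those of value at most $(\log m)^{-C}$, with alphabets of size at most $m$ ([10, Corollary 1.4], building on [19]). Take $C=5c+3$.

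Form a 2-system in which each left vertex has as many sites as it has edges, each with a copy of $\Sigma$ as its labels. To draw a test, choose a right vertex with probability proportional to its degree, and two independent uniform edges $e_1,e_2$ at that vertex. Let $u_i$ be a uniform site of the left end of $e_i$. Let $\pi_{12}=\pi_{e_1}$ and $\pi_{21}=\pi_{e_2}$. Each $u_i$ is uniform among all $N$ sites. If the instance has value 1, the system is satisfiable.

Suppose that the value is at most $(\log m)^{-C}$. Let $|\Lambda|\le t$, where $t=s(\log n)^c=O(N(\log m)^c)$. Put $L=(\log m)^{2c+1}$. Except with probability $2t/(NL)$, both sites of a test have at most $L$ labels in $\Lambda$. If $\Lambda$ breaks the test, some value occurs an odd number of times among the projections of $\Lambda_1$. It therefore also occurs among those of $\Lambda_2$.

Now label the instance at random. For a left vertex, choose one of its sites and then a member of $\Lambda$ at that site, using any label if there is none. For a right vertex, choose an incident edge, make an independent choice of the same kind at its left end, and project. The expected fraction of satisfied edges is at least $L^{-2}$ times the probability that a test is broken and both its sites have at most $L$ labels in $\Lambda$. Hence
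$$\mathrm{br}(t)\le\frac{2t}{NL}+L^2(\log m)^{-C}=O((\log m)^{-c-1}).$$

Any single edge can be satisfied, so $N\ge(\log m)^C$. Also $\log n=O(\log m)$. Corollary 2 thus applies, and a learner would give NP $\subseteq$ BPP, which implies NP = RP. □

## 6 A Matching Positive Result

The following bound is given by Haussler's greedy method [13]. We include the proof to exhibit the dependence on the advantage.

**Theorem 8** *For fixed $k$ and $n^{-O(1)}\le\gamma\le1/4$, $k$-term DNF is learnable with length $O((1+\gamma s^k)\log n)$ and advantage $\gamma$.*

**Proof:** By distributivity, the target is a conjunction of at most $s^k$ clauses of at most $k$ literals each. There are $2^{O(n^k)}$ $k$CNF formulae. So polynomially many examples estimate all their acceptance probabilities to within $\gamma/2$, under both $D^+$ and $D^-$.

Retain the clauses of at most $k$ literals that hold on every positive example drawn. These include the clauses of the target. Hence at each stage some retained clause rejects at least a fraction $s^{-k}$ of the negative examples not yet rejected. After $\lceil4\gamma s^k\rceil$ greedy choices, the rejected fraction is at least $1-e^{-4\gamma}\ge2\gamma$. The conjunction of the chosen clauses has advantage at least $\gamma$, and each clause takes $O(\log n)$ bits. □

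Continuing the greedy choice gives error $\epsilon$ with $O(s^k\log\frac1\epsilon\,\log n)$ bits.

Under Hypothesis E, Theorems 4 and 8 determine the exponent for two terms at every advantage. For $0<\theta<2$, advantage $s^{-\theta}$ can be reached with $O(s^{2-\theta}\log n)$ bits, and with no smaller power of $s$.

For $k\ge3$ and constant advantage, the best exponent lies between $\lfloor\log k\rfloor+1$ and $k$, and we do not know its value. We also do not know whether Theorem 4 follows from RP $\ne$ NP alone.
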